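\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\Rbar}{\overline{R}}

\begin{document}

\title{Generic uniqueness of the CANDECOMP/PARAFAC decomposition beyond the unbalanced case, for large tensors with at most one long mode}
\author{Claude}
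\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Candecomp/Parafac (CP) decomposition of real or complex tensors of order $N\geq3$ is considered, without the assumption that one dimension is at least the rank. The dimensions $I_1\leq\cdots\leq I_N$ are required to satisfy $I_{N-1}\leq\lambda I_1$, with $I_1$ sufficiently large in terms of $N$ and $\lambda$. The largest dimension $K=I_N$ is arbitrary. Let $P=\prod_{i<N}I_i$ and $d=\sum_{i<N}(I_i-1)$. We prove that the decomposition of rank $R$ is generically unique if $R<P-d$ and $R(d+K)\leq PK-d$. This leaves at most one rank undecided in each such format. We also prove that the complex generic rank is exactly $\lceil PK/(d+K)\rceil$ when $K\leq P-d$, and that no secant variety is then defective. This confirms the conjecture of Abo, Ottaviani and Peterson for these formats.
\end{abstract}

\section{Introduction}

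The Candecomp/Parafac (CP) decomposition is used in chemometrics, signal processing and data analysis because its components are often determined by the data alone \cite{KB}. A CP decomposition of an $I_1\times\cdots\times I_N$ tensor $\A$ is an expression
\begin{equation}\label{decom}
\A=\sum_{r=1}^R\bu_r^{(1)}\otimes\cdots\otimes\bu_r^{(N)}
\end{equation}
with the least possible number $R$ of terms, and this number is the rank of $\A$. The decomposition of rank $R$ is \emph{generically unique} if, for all vectors $\bu_r^{(i)}$ outside a set of Lebesgue measure zero, the tensor \eqref{decom} has rank $R$ and determines its rank-1 terms up to order. We assume $I_1\leq\cdots\leq I_N$ and write
\begin{equation}\label{numbers}
K=I_N,\qquad P=\prod_{i<N}I_i,\qquad d=\sum_{i<N}(I_i-1),\qquad R^*=P-d,\qquad \Rbar=\frac{PK}{d+K}.
\end{equation}
A rank-1 tensor has $d+K$ free parameters, so generic uniqueness requires $R\leq\Rbar$.

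The classical sufficient condition is due to Kruskal \cite{Kr}. A sharp one is known for \emph{unbalanced} tensors, that is, when $R\leq K$. In this case generic uniqueness holds for $R<R^*$ \cite{BCO,CO}. Kuo and Lee \cite{KL} studied this bound over $\R$. For $R\leq\min\{K,R^*\}$ they obtained the components as isolated solutions of a polynomial system and computed them by homotopy continuation. For $R^*<R\leq K$ they showed that there are infinitely many decompositions. Their argument reads the span of the components from a matricization of $\A$, which is impossible when $R>K$.

For $K<R^*$, Chiantini, Ottaviani and Vannieuwenhoven \cite{COV} conjectured that generic uniqueness holds for all $R<\Rbar$, apart from a short list of exceptions, and verified this for tensors with at most $15000$ entries. Behind this lies a question about the $R$th \emph{secant variety}, the closure of the set of complex tensors \eqref{decom}. It is called \emph{defective} if its dimension is less than $\min\{PK,R(d+K)\}$. Abo, Ottaviani and Peterson \cite[Question 6.6]{AOP} proposed a list of all defective cases, and Friedland \cite{Fr} conjectured the resulting value of the generic rank for $N=3$. See \cite{JJ} for a recent account. Exact dimensions are known for special families, such as $n\times n\times n$ tensors \cite{Li}, $2\times\cdots\times2$ tensors \cite{CGG}, and formats satisfying divisibility conditions \cite{St,AOP}. The theorems of \cite{CM,MM} turn such results into uniqueness statements.

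For general formats the known bounds lose a number of ranks that grows with the dimensions. When $N=3$, uniqueness holds up to $\Rbar-K$ \cite{St,BCO}, and up to a bound of the form $K+O(I_1+I_2)$ \cite{DL}. For every order, Blomenhofer and Casarotti \cite{BC} proved nondefectivity for $R\leq\Rbar-(d+K)$, which gives uniqueness for one rank fewer by \cite{MM}.

In this paper, we replace the assumption $R\leq K$ by a nearly necessary one, for large formats in which all dimensions but the last are comparable. For every $N\geq3$ and $\lambda\geq1$ we show that there is $n_0$ such that, if
\begin{equation}\label{hyp}
n_0\leq I_1\leq\cdots\leq I_N\qquad\text{and}\qquad I_{N-1}\leq\lambda I_1,
\end{equation}
then
\begin{itemize}
\item[(i)] the CP decomposition is generically unique, over $\R$ and over $\C$, whenever
\begin{equation}\label{cond}
R<R^*\qquad\text{and}\qquad R(d+K)\leq PK-d;
\end{equation}
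\item[(ii)] for $K\leq R^*$, no secant variety is defective, and a generic complex tensor has rank $\lceil\Rbar\rceil$.
\end{itemize}
For these formats, \eqref{cond} contains the unbalanced range $R\leq\min\{K,R^*-1\}$ and leaves at most one rank undecided. For fixed $N$, the proportion of formats with $I_N\leq B$ that are covered by some $\lambda$ tends to $1$ as $B\to\infty$. The proof gives a very large $n_0$, and it does not supply a new algorithm.

Our proof splits the last mode into blocks, following \cite{St,Li,AOP}. Such a splitting usually wastes dimensions, because the conditions come in groups of $d$ that do not fit the blocks exactly. We let some factors of the components collide, which releases conditions singly or in pairs and removes the waste. Blocks of bounded size are then settled exactly by Lemma \ref{fibre}. Several other ideas are borrowed. Collisions of points were applied to secant varieties in \cite{GO}. Lemma \ref{coarse} is the stationarity argument of \cite{BC}, which was combined with degeneration for Segre--Veronese varieties in \cite{ABGO}. Lemma \ref{fibre} rests on the principle that forms with no very singular linear combination intersect properly \cite{Bi,AH}. Lemma \ref{crit} adapts the tangency arguments of \cite{CO,COV}.

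Section 2 contains the notation and preliminary lemmas for tensors of any order. Third-order tensors are treated in section 3, and higher-order tensors in section 4.

\section{Notations and preliminaries}

Vector spaces are complex, $\langle\cdot\rangle$ denotes a span, and $U^\perp$ is the annihilator of a subspace $U$ in the dual space. A \emph{generic} parameter is one outside a proper algebraic subset. Put
\[
n=I_1,\qquad V=\C^{I_1}\otimes\cdots\otimes\C^{I_{N-1}}.
\]
By a \emph{point} we mean a rank-1 tensor $\bp\in V$. Up to scaling, the points form a smooth projective variety $X$ of dimension $d$. Let $T_\bp\subset V$ be the span of the tensors obtained by replacing one factor of $\bp$ with an arbitrary vector. This is the tangent space at $\bp$ to the cone of points, and $\dim T_\bp=d+1$. The tangent space to the rank-1 tensors of $V\otimes\C^K$ at $\bp\otimes\bz$ is $\bp\otimes\C^K+T_\bp\otimes\bz$. The \emph{rank} of $h\in(V\otimes\C^\rho)^*$ will mean the rank of the associated linear map $\C^\rho\to V^*$.

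We often use semicontinuity in the following form. Let $U(\theta)$ be spanned by vectors that depend polynomially on $\theta$. Then its generic dimension is at least its dimension at any special $\theta$. Moreover, if a fixed subspace $E$ lies in $U(\theta_\varepsilon)$ for all $\varepsilon\neq0$ along a polynomial curve $\theta_\varepsilon$, then
\begin{equation}\label{limit}
\text{generic dimension of }U\ \geq\ \dim\bigl(U(\theta_0)+E\bigr).
\end{equation}
To see this, add a basis of $E$ to the spanning set and let $\varepsilon\to0$.

The first lemma is the generalized trisecant lemma, applied to $X$. It is the reason for uniqueness in the unbalanced case.

\begin{Lemma}[{\cite[Proposition 2.6]{CC}}]\label{tri}
If $R<R^*$ and $\bp_1,\ldots,\bp_R$ are generic points, then every point in $\langle\bp_1,\ldots,\bp_R\rangle$ is a multiple of some $\bp_r$.
\end{Lemma}

The group $G=\prod_{i<N}\mathrm{GL}_{I_i}\times\mathrm{GL}_\rho$ acts irreducibly on $V\otimes\C^\rho$. The next lemma is the argument of \cite{BC}, written for several families at once.

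\begin{Lemma}\label{coarse}
Consider $b$ irreducible $G$-invariant algebraic families of subspaces of $V\otimes\C^\rho$, of dimensions at most $D$. Take a list of generic members of these families, and let $\Delta$ be the sum of their dimensions.
\begin{itemize}
\item[(i)] If $\Delta\leq P\rho-bD^2$, then their sum is direct.
\item[(ii)] If $\Delta>P\rho+bD^2$, then they span $V\otimes\C^\rho$.
\end{itemize}
\end{Lemma}

\begin{proof}
We claim that if the sum of a generic list is not direct, then adding $D$ generic members of each family gives the whole space. Some member $E$ meets the sum $U_0$ of the others nontrivially. Let $U_t$ be obtained from $U_0$ by adding $t$ generic members of each family. Since $\dim E\leq D$, we have $E\cap U_t=E\cap U_{t+1}$ for some $t<D$.

Exchange one summand of $U_t$ for a new generic member of its family. The intersection with $E$ does not change, since before and after the exchange it equals the intersection obtained by keeping both summands. After exchanging all summands in turn, we get $E\cap U_t=E\cap U_t'$, where $U'_t$ is an independent generic sum of the same kind. The same holds with $gU_t'$ in place of $U'_t$, for generic $g\in G$. Thus $U'_t$ contains the $G$-orbit of a nonzero vector of $E\cap U_t$. By irreducibility it is the whole space, which proves the claim.

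If the sum is not direct, the claim gives $\Delta-1+bD^2\geq P\rho$, and (i) follows. For (ii), discard the families with fewer than $D$ members in the list, and withhold $D$ members of each remaining family. What is left has total dimension greater than $P\rho$, so its sum is not direct. Apply the claim to the remaining families.
\end{proof}

For $f\in V^*$, let $\Sing f=\{[\bp]\in X: f(T_\bp)=0\}$.

\begin{Lemma}\label{sing}
Let $j<n$ and $F\geq jP/n$. No nonzero $f\in V^*$ with $\dim\Sing f\geq d-j$ vanishes at $F$ generic points.
\end{Lemma}

\begin{proof}
The forms with $\dim\Sing f\geq d-j$ make up a closed cone, because $X$ is projective. Let $\mathcal S$ be one of its irreducible components. Some component $\mathcal Y$ of $\{(f,[\bp]):f\in\mathcal S,\ [\bp]\in\Sing f\}$ dominates $\mathcal S$ with fibres of dimension at least $d-j$. On a dense open subset of $\mathcal Y$ the projection to $\mathcal S$ is a submersion. There each tangent vector $\dot f$ to $\mathcal S$ lifts to a pair $(\dot f,\dot\bp)$, and differentiating $f(\bp)=0$ gives $\dot f(\bp)=-f(\dot\bp)=0$. Hence the tangent space to $\mathcal S$ at a generic $f$ vanishes on an irreducible variety $Y\subset X$ of dimension at least $d-j$.

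Choose a standard affine chart of $X$ that meets $Y$. Some $d-j$ of its $d$ coordinates are algebraically independent on $Y$. Suppose that $j_i$ of the omitted coordinates belong to the $i$th factor. Then $\prod_{i<N}(I_i-j_i)\geq P(1-j/n)$ basis elements of $V^*$ involve no omitted coordinate, and they are linearly independent on $Y$. Therefore $\dim\mathcal S\leq jP/n$.

Since $X$ is irreducible and spans $V$, vanishing at one generic point lowers the dimension of any nonzero closed cone in $V^*$. After $F$ points only $f=0$ remains.
\end{proof}

The next lemma shows that many generic subspaces $\bp\otimes\C^\rho$ can fail to contribute the expected dimension only through a functional of deficient rank.

\begin{Lemma}\label{fibre}
Let $Z\subset V\otimes\C^\rho$ be any subspace, let $2\rho<n$, and let $F\geq2\rho P/n$. For generic points $\bp_1,\ldots,\bp_F$, put $U=Z+\sum_r\bp_r\otimes\C^\rho$. Suppose that $U^\perp\neq0$, and let $\rho'$ be the rank of a generic element of $U^\perp$. Then
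\begin{equation}\label{fibreineq}
\dim U^\perp\leq\dim\{h\in Z^\perp:\operatorname{rank}h=\rho'\}-\rho'F.
\end{equation}
In particular, if $\dim U<\dim Z+\rho F$, then $\rho'<\rho$.
\end{Lemma}

\begin{proof}
Let $\Omega\subset X^F$ be the open set where $\dim U^\perp$ is minimal. On $\Omega$, the linear equations $h(\bp_r\otimes\C^\rho)=0$ for $h\in Z^\perp$ have constant rank. The scheme $\mathcal I\subset\Omega\times Z^\perp$ that they define is therefore a vector bundle. It is smooth and irreducible of dimension $Fd+\dim U^\perp$.

Let $\pi:\mathcal I\to Z^\perp$ be the projection, and take a generic element $([\bp_1],\ldots,[\bp_F],h)$ of $\mathcal I$. Let $H\subset V^*$ be the image of $h$, so that $\dim H=\rho'$, and let $Y\subset X$ be the zero scheme of $H$. The fibre $\pi^{-1}(h)$ is $Y^F\cap\Omega$, and by generic smoothness it is smooth at our element. Thus $Y$ is smooth at each $[\bp_r]$, of some codimension $j_r\leq\rho'$.

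Suppose that $j_r<\rho'$. At every $[\bp]\in Y$ near $[\bp_r]$, the differentials of the forms in $H$ span a space of dimension $j_r$. Hence some nonzero $f\in H$ is singular at $[\bp]$. The pairs $([\bp],[f])$ obtained in this way form a set of dimension at least $d-j_r$. Projecting it to $\mathbb P(H)$, we find a nonzero $f\in H$ with
\[
\dim\Sing f\geq d-j_r-(\rho'-1)\geq d-2\rho .
\]
This form vanishes at the generic points $\bp_1,\ldots,\bp_F$, contrary to Lemma \ref{sing}.

So $j_r=\rho'$ for all $r$, and $Fd+\dim U^\perp=\dim\pi(\mathcal I)+F(d-\rho')$. This gives \eqref{fibreineq}. If $\rho'=\rho$, then \eqref{fibreineq} implies $\dim U\geq\dim Z+\rho F$.
\end{proof}

Finally we fix the constants
\[
\mu=\lceil N\lambda\rceil,\qquad L=100\mu^2,\qquad\gamma=\frac1{16L^2},\qquad\eta=\frac1{6\mu},\qquad k_0=\frac{46}{\eta\gamma}.
\]
Note that $k_0$ is an even integer. From now on we assume \eqref{hyp}, with $n_0$ sufficiently large in terms of $\mu$. Constants in $O(\cdot)$ depend only on $\mu$. We have
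\begin{equation}\label{sizes}
n\leq d\leq\mu n,\qquad P\geq n^2,\qquad K\geq n,\qquad d+K\leq\mu K.
\end{equation}
We always write $c=P-R$, so that $R\leq R^*$ means $c\geq d$.

\section{The third-order tensor}

In this section the format is $I\times J\times K$. Thus $n=I$, $P=IJ$ and $d=I+J-2$, and a point $\bp=\bx\otimes\by$ has $T_\bp=\bx\otimes\C^J+\C^I\otimes\by$.

\subsection{A tangent space condition for generic uniqueness}

Take points $\bp_1,\ldots,\bp_R$ and vectors $\bz_1,\ldots,\bz_{R+1}\in\C^K$, and set $\bp_{R+1}=\bp_1$. For $\nu\in\{0,1\}$ define
\begin{equation}\label{Unu}
U_\nu=\sum_{r=1}^R\bp_r\otimes\C^K+\sum_{r=1}^{R+\nu}T_{\bp_r}\otimes\bz_r .
\end{equation}
Then $\dim U_\nu\leq RK+(R+\nu)d$. The space $U_0$ is the image of the differential of the map $\Phi$ that sends $R$ rank-1 tensors to their sum. Its generic dimension is therefore the dimension of the $R$th secant variety, which is Terracini's lemma. The space $U_1$ controls uniqueness.

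\begin{Lemma}\label{crit}
Suppose that $R<R^*$ and that $U_1$ has generic dimension $RK+(R+1)d$. Then the CP decomposition of rank $R$ is generically unique over $\C$ and over $\R$.
\end{Lemma}

\begin{proof}
Take generic parameters. By assumption $\dim U_0=R(d+K)$, and $T_{\bp_1}\otimes\bz_{R+1}$ meets $U_0$ only in $\langle\bp_1\otimes\bz_{R+1}\rangle$. By symmetry, for each $r$,
\begin{equation}\label{rigid}
\bv\in T_{\bp_r}\ \text{ and }\ \bv\otimes\C^K\subset U_0\quad\Longrightarrow\quad\bv\in\langle\bp_r\rangle .
\end{equation}
The secant variety $\Sigma$ has the same dimension as the domain of $\Phi$. The singular points of $\Sigma$, the images of the tuples where $d\Phi$ is not injective, and the tensors of rank less than $R$ all lie in a proper subvariety of $\Sigma$. So $\A=\sum_r\bp_r\otimes\bz_r$ has rank $R$, and $\Phi$ is a local analytic isomorphism onto $\Sigma$ at every CP decomposition of $\A$.

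Let $\A=\sum_j\bp_j'\otimes\bz_j'$ be any CP decomposition. Fix $j$ and put $\A(\varepsilon)=\A+\varepsilon\,\bp'_j\otimes\bz'_j$. Rescaling a term does not change the image of $d\Phi$, so the tangent space to $\Sigma$ at $\A(\varepsilon)$ is $U_0$ for small $\varepsilon$. Inverting $\Phi$ near the original decomposition, we write $\A(\varepsilon)=\sum_r\bp_r(\varepsilon)\otimes\bz_r(\varepsilon)$ with analytic factors. Then $\bp_r(\varepsilon)\otimes\C^K\subset U_0$. Differentiating at $0$ and using \eqref{rigid}, we get $\dot\bp_r\in\langle\bp_r\rangle$. Hence
\[
\bp'_j\otimes\bz'_j=\sum_r(\dot\bp_r\otimes\bz_r+\bp_r\otimes\dot\bz_r)\in\langle\bp_1,\ldots,\bp_R\rangle\otimes\C^K .
\]
By Lemma \ref{tri}, each $\bp'_j$ is a multiple of some $\bp_r$. Since the $\bp_r$ are linearly independent and the $\bz_r$ are nonzero, the two decompositions have the same terms. The real case follows because the real points of a proper algebraic subset have measure zero.
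\end{proof}

\subsection{Computing the dimension near the critical rank}

When $c$ is small we shall split the last mode into blocks of size about $d$. The following lemma treats one block.

\begin{Lemma}\label{near}
Let $d\leq c\leq\gamma d^2$, $d\leq k\leq2d$ and $0\leq s\leq R$. For generic points $\bp_r$ and generic $\bz_r\in\C^k$,
\begin{equation}\label{block}
\dim\Bigl(\sum_{r=1}^R\bp_r\otimes\C^k+\sum_{r=1}^sT_{\bp_r}\otimes\bz_r\Bigr)=\min\{Pk,\ Rk+sd\}.
\end{equation}
\end{Lemma}

\begin{proof}
Only the lower bound needs proof. It suffices to treat $s=\lfloor ck/d\rfloor$ and $s=\lceil ck/d\rceil$, so that $k\leq s\leq2c$. Write $k=\sum_i\rho_i$ with $L\leq\rho_i<2L$. Partition $\{1,\ldots,s\}$ into sets $S_i$ whose sizes satisfy $\rho_i\leq s_i\leq\lceil c\rho_i/d\rceil$, and \emph{mark} $\min\{s_i,2\rho_i\}$ indices in each $S_i$. The number of marked indices lies between $k$ and $4d$.

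Put $t=\lceil d/L\rceil$. Let $d_r=d-t$ if $r$ is marked, and $d_r=d$ otherwise. Since $\rho_it\geq d$,
\begin{equation}\label{est}
\sum_{r\in S_i}d_r\leq c\rho_i .
\end{equation}
We also have $s_i\leq2Lc/d\leq n/4$ and $t+1\leq n/(80\mu)$.

\smallskip
\emph{Step 1: a collision.} To each marked point $\bp_r=\bx_r\otimes\by_r$ attach its own $t$ points from among $\bp_{s+1},\ldots,\bp_R$, and specialize them to
\[
(\bx_r+\varepsilon\ba_{rj})\otimes\by_{rj},\qquad j=1,\ldots,t.
\]
Call $\bp_1,\ldots,\bp_s$ and the attached points \emph{special}. Their number is $R_0\leq2c+4dt\leq n^2/10$. The other $F=R-R_0\geq P/2$ points are called \emph{free}. As $\bx_r\otimes\by_{rj}\in T_{\bp_r}$, for $\varepsilon\neq0$ the space in \eqref{block} contains
\[
\bv_{rj}=\ba_{rj}\otimes\by_{rj}\otimes\bz_r .
\]
Let $Z$ be the space in \eqref{block} at $\varepsilon=0$. It does not depend on the vectors $\ba_{rj}$. By \eqref{limit}, it suffices to prove the lower bound for $U=Z+\langle\bv_{rj}:r,j\rangle$. In Steps 2 and 3 we show that, at $\varepsilon=0$ and for generic values of the other parameters,
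\begin{gather}
\langle\bp_1,\ldots,\bp_R\rangle+\sum_{j=1}^t\C^I\otimes\by_{rj}=V\quad\text{for each marked }r,\label{spanV}\\
\dim Z=Rk+\sum_{r=1}^sd_r.\label{dimZ}
\end{gather}

\emph{Step 2: proof of \eqref{spanV}.} Identify the basis tensor $\be_\alpha\otimes\be_\beta$ with the cell $(\alpha,\beta)$ of an $I\times J$ grid. Fix $i$, and renumber so that $S_i=\{1,\ldots,s_i\}$. For $r\in S_i$ put $\bp_r$ at $(r,r)$, and put its attached points, if any, at $(r,s_i+1),\ldots,(r,s_i+t)$. These cells have both indices at most $n/2$.

Put all other special points in distinct cells of the square $n/2<\alpha,\beta\leq n$, each marked point in the same row as its attached points. There is enough room. A row of the square holds $40\mu$ groups of $t+1$ cells, so the at most $4d$ groups need at most $n/10+1$ rows. The at most $2c$ unmarked points need at most $n/10$ further rows. The free points stay generic.

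For marked $r\in S_i$, the space $\sum_j\C^I\otimes\by_{rj}$ contains at least $nt/2\geq d^2/(2\mu L)\geq c$ cells that are not special. Together with the special points it spans at least $R_0+c=P-F$ dimensions. Each generic free point adds a dimension until $V$ is reached. This proves \eqref{spanV}.

\smallskip
\emph{Step 3: proof of \eqref{dimZ}.} The upper bound holds because, at $\varepsilon=0$, the points attached to $\bp_r$ lie in $T_{\bp_r}$. For the lower bound, write $\C^k=\bigoplus_i\C^{\rho_i}$ and take $\bz_r$ generic in $\C^{\rho_i}$ for $r\in S_i$. Then $Z=\bigoplus_iZ_i$, where
\[
Z_i=\sum_{r=1}^R\bp_r\otimes\C^{\rho_i}+\sum_{r\in S_i}T_{\bp_r}\otimes\bz_r .
\]
Fix $i$ and put $\rho=\rho_i$. We must show that $\dim Z_i^\perp\leq e_0$, where $e_0=c\rho-\sum_{r\in S_i}d_r$. By \eqref{est}, $e_0\geq0$. The condition is open, so for this $i$ we may use the grid configuration of Step 2.

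Let $Z'$ be defined like $Z_i$, but without the free points. For $r\in S_i$, the space $T_{\bp_r}$ is spanned by special cells and $d_r$ other cells. The only cells common to two of these spaces are $(r,r')$ with $r\neq r'$ in $S_i$, and such a cell belongs to $T_{\bp_r}$ and $T_{\bp_{r'}}$ only. Since $\bz_r$ and $\bz_{r'}$ are linearly independent, $\dim Z'=R_0\rho+\sum_{r\in S_i}d_r$.

Suppose that $\dim Z_i^\perp>e_0$. Then Lemma \ref{fibre} applies to $Z'$ and the free points, with some $1\leq\rho'<\rho$. A subspace $C_0\subset\C^\rho$ of dimension $\rho-\rho'$ contains at most $\rho-\rho'$ of the $\bz_r$. Put $\delta=\max_{r\in S_i}d_r$. Counting cells, of which fewer than $s_i^2$ are shared, we see that the image of $Z'$ in $V\otimes(\C^\rho/C_0)$ has dimension at least
\[
R_0\rho'+\sum_{r\in S_i}d_r-(\rho-\rho')\delta-s_i^2 .
\]
Every functional of rank $\rho'$ factors through such a quotient, and $C_0$ varies in a Grassmannian of dimension at most $\rho^2\leq s_i^2$. As $P-R_0-F=c$, inequality \eqref{fibreineq} gives
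\begin{equation}\label{margin}
\dim Z_i^\perp\leq e_0+2s_i^2-(\rho-\rho')(c-\delta).
\end{equation}
If $c\leq2d$, then all indices are marked, and $c-\delta\geq t\geq32L^2\geq2s_i^2$. If $c>2d$, then $c-\delta\geq c/2\geq8L^2c^2/d^2\geq2s_i^2$, because $c\leq\gamma d^2$. In both cases \eqref{margin} contradicts our supposition. This proves \eqref{dimZ}.

\smallskip
\emph{Step 4: the released vectors.} Return to generic parameters at $\varepsilon=0$, with $\bz_r$ generic in $\C^k$. If the $\bv_{rj}$ are linearly independent modulo $Z$, then $\dim U=Rk+sd$ by \eqref{dimZ}. Otherwise, omitting some $\bv_{rj}$ does not change $U$. The family of configurations is invariant under permutations of the marked indices $r$ and of the indices $j$, so this is true of every $\bv_{rj}$. Now $\ba_{rj}$ is generic and occurs in no other spanning vector. Hence $\C^I\otimes\by_{rj}\otimes\bz_r\subset U$ for all marked $r$ and all $j$. By \eqref{spanV}, $V\otimes\bz_r\subset U$ for each marked $r$. There are at least $k$ such indices, so $U=V\otimes\C^k$.
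\end{proof}

\subsection{Computing the dimension away from the critical rank}

When $c$ is large we use blocks of bounded size. For a generic \emph{pair} of points $\bp=\bx\otimes\by$ and $\bp'=\bx'\otimes\by'$, we have
\begin{equation}\label{overlap}
M(\bp,\bp'):=T_\bp\cap T_{\bp'}=\langle\bx\otimes\by',\ \bx'\otimes\by\rangle .
\end{equation}
This overlap will let us move two dimensions from one block to the next. The following five types of subspaces of $V\otimes\C^\rho$ then occur, where $\bz,\bw\in\C^\rho$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|c|c|}\hline
type & subspace & points & weight\\\hline
(a) & $\bp\otimes\C^\rho$ & 1 & 0\\
(b) & $\bp\otimes\C^\rho+T_\bp\otimes\bz$ & 1 & $d$\\
(c) & $\langle\bp,\bp'\rangle\otimes\C^\rho$ & 2 & 0\\
(d) & $\langle\bp,\bp'\rangle\otimes\C^\rho+(T_\bp+T_{\bp'})\otimes\bz$ & 2 & $2d-2$\\
(e) & $\langle\bp,\bp'\rangle\otimes\C^\rho+M(\bp,\bp')\otimes\bw$ & 2 & 2\\\hline
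\end{tabular}
\end{center}
The generic dimension of each subspace is $\rho$ times its number of points, plus its weight. Each type is an irreducible $G$-invariant family. For $\rho<2k_0$ these dimensions are at most $3d$, so Lemma \ref{coarse} applies with $bD^2=45d^2$.

\begin{Lemma}\label{far}
Let $c\geq\gamma d^2$ and $k_0\leq k<2k_0$. Consider a list of generic subspaces of $V\otimes\C^k$ of types {\rm(a)--(e)}, with $R$ points in all and total weight $m$. Suppose that $|m-ck|\leq\mu k+2$ and that at least $2\eta P$ members have type {\rm(a)}. Then their sum has dimension $\min\{Pk,\ Rk+m\}$.
\end{Lemma}

\begin{proof}
Put $\rho_0=\lfloor(1-\eta)k\rfloor$. We prove the following statement by induction on $\rho=\rho_0,\ldots,k$. The case $\rho=k$ is the lemma.
\begin{quote}
Delete at most $k(k-\rho)$ members from the list, and take generic subspaces of $V\otimes\C^\rho$ of the remaining types. Then their sum is direct or is the whole space.
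\end{quote}
The total dimension of such a list is at least
\begin{equation}\label{excess}
R\rho+m-O(n)=P\rho+(k-\rho)c-O(n).
\end{equation}
For $\rho<k$ this exceeds $P\rho$, so the statement then says that the sum is the whole space. For $\rho=\rho_0$ we have $(k-\rho_0)c\geq\eta k_0\gamma d^2=46d^2$, and the statement follows from Lemma \ref{coarse}(ii).

Let $\rho>\rho_0$, so that $\rho>(1-\eta)k$. The members not of type (a) have total dimension at most
\[
Rk+m-2\eta Pk=(1-2\eta)Pk+O(1)\leq P\rho-\eta Pk+O(1)\leq P\rho-45d^2,
\]
where we used $P\geq c\geq\gamma d^2$. By Lemma \ref{coarse}(i), their sum $Z$ is direct. At least $2\eta P-k^2\geq2\rho P/n$ members of type (a) remain. Suppose that the sum $U$ of all members is neither direct nor the whole space. By Lemma \ref{fibre}, $U^\perp$ contains a nonzero functional of rank less than $\rho$. Hence there is a line $\ell\subset\C^\rho$ with
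\begin{equation}\label{line}
U+V\otimes\ell\neq V\otimes\C^\rho .
\end{equation}

Let $\Theta$ be the affine space of all the vectors that define the members. Condition \eqref{line} defines a closed subset of $\Theta\times\mathbb P^{\rho-1}$ that projects onto $\Theta$. So for some fixed $\ell$ it holds on an irreducible subvariety $\Theta'\subset\Theta$ of codimension at most $\rho-1$. Choose a transcendence basis of the function field of $\Theta'$ among the coordinates of $\Theta$. It omits at most $\rho-1$ coordinates. Delete the members to which these coordinates belong. Then $\Theta'$ projects dominantly onto the parameter space of the remaining members, so these satisfy \eqref{line} generically, with the same fixed $\ell$.

Their images in $V\otimes(\C^\rho/\ell)$ are generic subspaces of the same types, and they do not span. At most $k(k-\rho+1)$ members have been deleted altogether. This contradicts the statement for $\rho-1$.
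\end{proof}

\subsection{The rank bound}

We now assemble the blocks.

\begin{Theorem}\label{dimension}
Let $1\leq R\leq R^*$ and $\nu\in\{0,1\}$. Under assumption \eqref{hyp}, the space $U_\nu$ in \eqref{Unu} has generic dimension $\min\{PK,\ RK+(R+\nu)d\}$.
\end{Theorem}

\begin{proof}
Put $e=PK-RK-(R+\nu)d=cK-(R+\nu)d$. If the assertion holds for some $R$ with $e\geq0$, it holds for all smaller $R$. If it holds for some $R$ with $e\leq0$, it holds for all larger $R$. We may therefore assume that $e>-(d+K)$, and that either $e<d+K$ or $c=d$.

In both cases below we write $\C^K=\bigoplus_{i=1}^g\C^{K_i}$ with $g\geq2$, and we divide the indices $1,\ldots,R+\nu$ into $g$ groups. For $r$ in group $i$ we take $\bz_r\in\C^{K_i}$. When $\nu=1$, the indices $1$ and $R+1$ go into the first and the last group, respectively. Thus no group contains the same point twice.

\smallskip
\emph{Case 1: $c\leq\gamma d^2$.} From $e>-(d+K)$ we get $(c+1)K>(R-1)d$, and hence $K>2d$. Take $K_i=d$ for $i<g$ and $d\leq K_g<2d$. As $cK_i/d$ is an integer for $i<g$, we can choose group sizes $s_i$ with $s_id\leq cK_i$ for all $i$ if $e\geq0$, and with $s_id\geq cK_i$ for all $i$ if $e<0$. The space $U_\nu$ becomes a direct sum of spaces of the form \eqref{block}. By Lemma \ref{near}, its dimension is
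\[
\sum_i\min\{PK_i,\ RK_i+s_id\}=\min\{PK,\ RK+(R+\nu)d\}.
\]

\emph{Case 2: $c>\gamma d^2$.} Here $c\neq d$, so $|e|<d+K\leq\mu K$. Put $\sigma=(R+\nu)d/K$. Then $|\sigma-c|\leq\mu$, and
\begin{equation}\label{Rlarge}
R\geq\gamma dK/2,\qquad R\geq P/\mu-2 .
\end{equation}
Take $K_i=k_0$ for $i<g$ and $k_0\leq K_g<2k_0$.

We first choose the weight of each block. For $0\leq i<g$, let $Q_i$ be $\sigma ik_0$ rounded to an even integer, upwards if $e\geq0$ and downwards if $e<0$. Let $Q_g=\sigma K$ and $m_i=Q_i-Q_{i-1}$. Then $|m_i-\sigma K_i|<2$, so $|m_i-cK_i|\leq\mu K_i+2$. Moreover,
\begin{equation}\label{side}
m_i\leq cK_i\ \text{ for all $i$ if }e\geq0,\qquad m_i\geq cK_i\ \text{ for all $i$ if }e<0 .
\end{equation}
For $i<g$ this holds because $m_i$ and $cK_i$ are both even. For $i=g$ it follows from the direction of rounding.

For $i<g$ write $Q_i=q_id-2t_i$ with $q_i$ even and $0\leq t_i<d$, so that $q_0=t_0=0$. Put $q_g=R+\nu$ and $t_g=0$. Give group $i$ the size $s_i=q_i-q_{i-1}$. Then
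\begin{equation}\label{weights}
m_i=s_id-2t_i+2t_{i-1},
\end{equation}
and $s_i\geq\gamma k_0d-O(1)>2d$. So we can choose $t_i$ disjoint pairs of indices in group $i$, avoiding the index $1$.

For each chosen pair $\{r,r'\}$ in group $i$, take $\bz_r=\bz$ and $\bz_{r'}=\bz+\varepsilon\bw$, with new generic vectors $\bz\in\C^{K_i}$ and $\bw\in\C^{K_{i+1}}$. By \eqref{overlap}, $U_\nu$ contains $M(\bp_r,\bp_{r'})\otimes\bw$ for $\varepsilon\neq0$. Add these subspaces to $U_\nu$ and set $\varepsilon=0$, as in \eqref{limit}. The resulting space is the direct sum of its parts in the blocks $V\otimes\C^{K_i}$. The $i$th part is a sum of generic subspaces of the following types:
\begin{itemize}
\item type (b) for each unpaired point of group $i$, and type (a) for every other unpaired point;
\item type (d) for each pair in group $i$, type (e) for each pair in group $i-1$, and type (c) for every other pair.
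\end{itemize}
This list has $R$ points, and its weight is $m_i$ by \eqref{weights}. By \eqref{Rlarge}, at most $2dK/k_0\leq R/4$ points are paired. Also $s_i=O(R/K)=O(R/n)$. Hence at least $R/2\geq2\eta P$ members have type (a). Lemma \ref{far} and \eqref{side} show that the generic dimension of $U_\nu$ is at least
\[
\sum_i\min\{PK_i,\ RK_i+m_i\}=\min\{PK,\ RK+(R+\nu)d\}.\qedhere
\]
\end{proof}

\begin{Theorem}\label{third}
For each $\lambda\geq1$ there is $n_0$ such that the following holds whenever $n_0\leq I\leq J\leq K$ and $J\leq\lambda I$.
\begin{itemize}
\item[(i)] The CP decomposition of real or complex $I\times J\times K$ tensors of rank $R$ is generically unique if
\[
R\leq\min\Bigl\{(I-1)(J-1),\ \frac{IJK-(I+J-2)}{I+J+K-2}\Bigr\}.
\]
\item[(ii)] If $K\leq(I-1)(J-1)+1$, then no secant variety is defective, and a generic complex tensor has rank $\lceil IJK/(I+J+K-2)\rceil$.
\end{itemize}
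\end{Theorem}

\begin{proof}
The condition in (i) is \eqref{cond}. Under it, Theorem \ref{dimension} with $\nu=1$ gives the hypothesis of Lemma \ref{crit}. For (ii), note that $K\leq R^*$ is equivalent to $\Rbar\leq R^*$. So Theorem \ref{dimension} with $\nu=0$ applies to every $R\leq\lceil\Rbar\rceil$. At $R=\lceil\Rbar\rceil$ the secant variety is the whole space, and it remains so for larger $R$.
\end{proof}

\begin{Example}
Take the format $n\times n\times n^2/2$, with $n$ large and even. The unbalanced theory applies up to rank $n^2/2$, and the general bounds quoted in the introduction reach at most $n^2/2+O(n)$. Theorem \ref{third} gives generic uniqueness for every $R\leq\Rbar-1$, where $\Rbar=n^2-4n+O(1)$.
\end{Example}

\section{The higher-order tensor}

The collisions in section 3 need only two of the first $N-1$ modes. For higher orders, the points that take part in a collision are given common factors in the other modes.

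\begin{Theorem}\label{main}
For each $N\geq3$ and $\lambda\geq1$ there is $n_0$ such that the following holds whenever $n_0\leq I_1\leq\cdots\leq I_N$ and $I_{N-1}\leq\lambda I_1$, with the notation \eqref{numbers}.
\begin{itemize}
\item[(i)] If $R<R^*$ and $R(d+K)\leq PK-d$, then the CP decomposition of rank $R$ is generically unique over $\R$ and over $\C$.
\item[(ii)] If $K\leq R^*$, then the $R$th secant variety has dimension $\min\{PK,R(d+K)\}$ for every $R$, and a generic complex tensor has rank $\lceil\Rbar\rceil$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $N\geq4$, $I=I_1$ and $J=I_2$. Write a point as $\bp=\bx\otimes\by\otimes\bu$, where $\bu$ is a rank-1 tensor in the modes $3,\ldots,N-1$, with tangent space $T_\bu$. Then
\[
T_\bp=(\bx\otimes\C^J+\C^I\otimes\by)\otimes\bu+\bx\otimes\by\otimes T_\bu .
\]
Section 2 and the proof of Lemma \ref{crit} are valid for every order, and the numerical estimates in section 3 use only \eqref{sizes}. The form of a point was used in three places, which we now check.

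First, in Step 1 of Lemma \ref{near}, attach to $\bp_r=\bx_r\otimes\by_r\otimes\bu_r$ the points $(\bx_r+\varepsilon\ba_{rj})\otimes\by_{rj}\otimes\bu_r$. At $\varepsilon=0$ they lie in $T_{\bp_r}$. The released vectors are $\bv_{rj}=\ba_{rj}\otimes\by_{rj}\otimes\bu_r\otimes\bz_r$. In \eqref{spanV} and in Step 4, replace $\C^I\otimes\by_{rj}$ by $\C^I\otimes\by_{rj}\otimes\bu_r$.

Second, in Steps 2 and 3 of that lemma, give all special points the same basis tensor $\bu$. They then lie in one $I\times J$ slice of the grid of basis tensors of $V$, where we place them as before. For $r\in S_i$, the space $T_{\bp_r}$ has $d-(I+J-2)$ further cells, of the form $\be_r\otimes\be_r\otimes\bu'$ with $\bu'\neq\bu$. These are not special, and they are distinct for distinct $r$. So $T_{\bp_r}$ still has exactly $d_r$ cells that are not special, and the shared cells are the same. All the counts in these steps are therefore unchanged.

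Third, in Lemma \ref{far} and in Case 2 of Theorem \ref{dimension}, a pair now consists of points $\bp=\bx\otimes\by\otimes\bu$ and $\bp'=\bx'\otimes\by'\otimes\bu$ with a common generic $\bu$. Semicontinuity permits this specialization. In suitable bases, $\bp$ and $\bp'$ are cells that differ in exactly two indices, and so
\[
M(\bp,\bp')=T_\bp\cap T_{\bp'}=\langle\bx\otimes\by'\otimes\bu,\ \bx'\otimes\by\otimes\bu\rangle .
\]
Hence the types (a)--(e) are again irreducible $G$-invariant families with the listed weights.

Thus Lemmas \ref{near} and \ref{far} and Theorem \ref{dimension} hold for order $N$. Assertions (i) and (ii) follow as in Theorem \ref{third}.
\end{proof}

\begin{Remark}
The second inequality in (i) reads $(R+1)d\leq cK$. For the formats in Theorem \ref{main}, it holds throughout the unbalanced range $R\leq\min\{K,R^*-1\}$. Indeed, if $R\geq d$, then $cK\geq(d+1)R\geq(R+1)d$. If $R<d$, then $c\geq2d$, and $cK\geq2dR\geq(R+1)d$.
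\end{Remark}

\begin{Remark}
If $R>\Rbar$, the constant rank theorem gives infinitely many expressions with $R$ terms near a generic one, over either field. If $R^*\leq R\leq\Rbar$, then $R\leq K$, and generic uniqueness is known to fail \cite{BCO,KL}. For the real case with $R=R^*$, see \cite[Theorems 1.6 and 1.10]{RSW}. So, for the formats in Theorem \ref{main}, the only rank left undecided is an integer $R<R^*$ with
\[
PK-d<R(d+K)\leq PK .
\]
There is at most one such integer. By (ii), a generic tensor of that rank has finitely many CP decompositions, but our argument does not show whether it has only one.
\end{Remark}

\end{document}
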